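# The onset of metastability in random $k$-satisfiability at large $k$ and positive temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Well before the typical solutions of a random $k$-SAT formula split into clusters, rare regions of the space of assignments can trap a local dynamics. We locate the clause density at which such traps first appear, to leading order for large $k$. We work with the relaxed Gibbs measure, in which a violated clause costs a factor $e^{-\beta}$ with $\beta<\infty$. Write the density as $\lambda2^k/k$, and let $\lambda_+=1.678\ldots$ be the positive root of $e^\lambda=2(1+\lambda)$.

For fixed $\lambda<\lambda_+$, all large $k$ and every finite $\beta$, Glauber dynamics on $N$ variables reaches relative entropy $\epsilon N$ in $O(N)$ updates from *every* initial assignment. Further, no set of assignments is surrounded by an extensive free energy barrier, and the mixing time is $e^{o(N)}$. For $\lambda>\lambda_+$ both statements fail when $100\log k\le\beta\le\sqrt k$.

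The proof rests on a condition intermediate between uniqueness and extremality: only one of the Gibbs states of the limiting tree can be realized on the formula. We do not prove polynomial mixing, and we do not treat hard constraints.

---

A $k$-SAT formula $F$ on variables $x\in\{\pm1\}^N$ is a list of $M$ clauses. Clause $a$ consists of $k$ variables $v\in a$ with signs $s_{av}$. The literal of $v$ in $a$ is true if $x_v=s_{av}$, and $a$ is violated if it has no true literal. In the random ensemble the $M=\lfloor\alpha N\rfloor$ clauses are independent and uniform. We write "whp" for "with probability tending to one as $N\to\infty$".

Let $V(x)$ be the number of violated clauses. Markov chain algorithms are usually run on the relaxed measure
$$\mu(x)=Z^{-1}e^{-\beta V(x)},\qquad 0\le\beta<\infty .$$
In Glauber dynamics each variable is resampled at rate one from its conditional law, so a unit of time amounts to about $N$ updates. Let $\mathsf E_v$ be the corresponding conditional expectation, and put
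$$Q_v=I-\mathsf E_v,\qquad \mathcal E(f)=\sum_v\mu\big((Q_vf)^2\big),\qquad \mathcal I(\nu)=\mathcal E\big(\sqrt{\nu/\mu}\,\big).$$
We denote by $\gamma$ the spectral gap, and by $\nu^x_t$ the law at time $t$ started from $x$.

### Phase transitions and local dynamics

Krzakala, Montanari, Ricci-Tersenghi, Semerjian and Zdeborová [1] define a cluster by a bottleneck condition. Let $\partial_\epsilon A$ be the set of assignments outside $A$ within Hamming distance $\epsilon N$ of it. The condition is that, for small $\epsilon$,
$$\frac{\mu(\partial_\epsilon A)}{\mu(A)(1-\mu(A))}\quad\text{is exponentially small in }N. \tag{1}$$
In their picture, clusters appear at a density $\alpha_{{\rm d},+}$, carry most of the measure from the dynamic threshold $\alpha_{\rm d}$ on, and condense at $\alpha_{\rm c}$. They compute the last two thresholds and attach a notion of correlation to each. They do neither for $\alpha_{{\rm d},+}$, which governs the behavior of a dynamics from its worst initial condition.

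Typical configurations are now well understood for large $k$. They shatter at density $(1+o_k(1))2^k\log k/k$ [2]. Wang, Yin, Yu and Zhang [3] located the reconstruction threshold and connected almost all solutions below it. Sampling, earlier possible up to density $2^k/\mathrm{poly}(k)$ [4], now reaches that threshold [5, 6]. In [5] this is done by Glauber dynamics, with the clauses inserted one at a time so that the chain is always close to equilibrium.

These results leave out an exponentially small fraction of the assignments, which is where traps would lie. Control of all boundary conditions is available in the uniqueness regime, which ends at density about $2\log k/k$ [7]. For colorings of random graphs, rapid mixing from every start was recently proved up to uniqueness [8, 9]. On the other side, barriers around all solutions are known at densities of order $2^k$ [10]. Atypical locked solutions were studied by the cavity method in [11].

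In this paper we determine the density at which the first set satisfying (1) appears at some positive temperature, and we show that below it every initial condition equilibrates. The results are stated in the next section and proved in the last one.

## Results and discussion

We fix $\lambda>0$ and take $\alpha=\lambda2^k/k$. The limit $N\to\infty$ is taken at fixed $k$ and $\beta$.

### The first clusters

**Theorem 1.** *Let $\lambda<\lambda_+$. There is $k_0(\lambda)$ such that the following holds for all $k\ge k_0$, all $\beta<\infty$ and all $\epsilon>0$.*

*(a) There is $C$, independent of $N$, such that whp every probability measure $\nu$ satisfies*
$$\mathrm{KL}(\nu\|\mu)\le\epsilon N+C\,\mathcal I(\nu).$$
*Consequently, whp and for all $t$,*
$$\max_x\ \mathrm{KL}(\nu_t^x\|\mu)\le\big(\epsilon+(\log2+\beta\alpha)e^{-4t/C}\big)N .$$

*(b) Whp $\gamma\ge e^{-\epsilon N}$. Hence the mixing time is $e^{o(N)}$ and no set satisfies (1).*

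**Theorem 2.** *Let $\lambda>\lambda_+$, $k\ge k_0(\lambda)$ and $100\log k\le\beta\le\sqrt k$. There is $c>0$ such that whp some Hamming ball $A$ satisfies (1) and has $\mu(A)\le e^{-N/2}$. Started from the center of $A$, the dynamics stays in $A$ up to time $e^{cN}$ with probability $1-o(1)$. In particular both conclusions of Theorem 1 fail.*

So, if $\alpha_{{\rm d},+}$ is read as the onset of (1) at some finite $\beta$, its leading order is $\lambda_+2^k/k$. The thresholds compare as follows.

| uniqueness [7] | first clusters | reconstruction [3] | satisfiability |
|---|---|---|---|
| $2\log k/k$ | $1.678\cdot 2^k/k$ | $2^k\log k/k$ | $2^k\log2$ |

The constant has a simple origin. Call a clause *critical at $v$* if its only true literal is that of $v$. Under a fixed assignment, the number of such clauses is approximately Poisson with mean $\lambda$. One critical clause cannot hold $v$ in place, because a thermal flip of any of its other $k-1$ variables releases $v$, and so flips multiply. Two can. Put
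$$q(\lambda)=1-e^{-\lambda}(1+\lambda).$$
The expected number of assignments in which every variable has two critical clauses is about $(2q(\lambda))^N$, and $2q(\lambda_+)=1$.

Theorem 2 follows from this count by standard tools. The substance is Theorem 1, which says that there is no other obstruction, either energetic or entropic.

### Gibbs states of the formula

The formula converges locally to a tree $T$ in which each variable has a Poisson number of clauses below it, with mean $k\alpha$, and the signs are uniform. Call a sequence of measures $\nu_N$ *nearly stationary* if $\mathcal I(\nu_N)=o(N)$.

**Theorem 3.** *Let $\lambda<\lambda_+$ and $k\ge k_0(\lambda)$. For each $\beta<\infty$, belief propagation on $T$ started from zero fields converges in probability and defines a Gibbs measure $\mu_T$.*

*Consider a typical sequence of formulas (defined after Lemma 1) and inverse temperatures $\beta_N\to\beta$. If $x$ is drawn from any nearly stationary sequence, the empirical law of the neighborhoods of $(F,x)$ converges in probability to the law of $(T,x)$ with $x\sim\mu_T$.*

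Uniqueness asks that $T$ have a single Gibbs state, and extremality asks that $\mu_T$ have a trivial tail. Theorem 3 lies between the two. It allows other Gibbs states on $T$, but excludes those that can be realized on a single formula around all its variables at once.

### Algorithmic implications

Theorem 1 requires no annealing schedule and no warm start. By Theorem 2 such a guarantee ends a factor of order $\log k$ below the threshold reached with annealing in [5].

Let us also state its limits. Part (a) is convergence in relative entropy per variable. In total variation we obtain $e^{o(N)}$ rather than a polynomial. The constant $C$ depends on $\beta$, and we make no claim at $\beta=\infty$.

Several ideas are borrowed. That vanishing entropy production forces the Gibbs property goes back to Holley [12]; see [13] for recent algorithmic uses. The second-derivative bound on eigenfunctions is of Bochner type [14]. The entropy is computed by an area formula [15], as in work on percolative entropy [16] and boundary irrelevance [17]. Theorem 2 combines a second moment with concentration, following Frieze [18].

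## Cavity equations, tree reconstruction and the spectral gap

We write $\bar p=1-p$ and set
$$D=\lambda2^{k-1},\quad\theta=1-e^{-\beta},\quad\tau=e^{-\sqrt k},\quad\ell=\frac{k}{2\log k},\quad\kappa=k^{-3},\quad\delta_k=\frac1{\sqrt{\log k}}.$$
The mean degree of a variable is $2D$. Unless stated otherwise, $c$ and $C$ depend only on $\lambda$, and $o_k(1)$ is uniform in $\beta$. Except in the last subsection, $\lambda<\lambda_+$.

Through the proof of Theorem 3 we use densities. Sizes $|S|$, norms, and sums over the whole formula are normalized by $N$. Sums over the neighbors of one node are ordinary sums. Let $j_a(S)$ be the number of variables of $a$ in $S$, and put
$$n_a(S)=2^{\min(j_a(S),\,k/10)}\,\mathbf 1\{j_a(S)\ge2\}.$$
For $p\in[0,1]^N$, let $p_{aw}$ be the probability that the literal of $w$ in $a$ is false when $x_w=+1$ with probability $p_w$.

### Typical formulas

**Lemma 1.** *There is $c_0=c_0(\lambda)>0$ such that, for large $k$, whp the following hold for all $x,A,S,p,\phi$.*

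**(R1)** *The variables with at most one critical clause have density at least $c_0$.*

**(R2)** *If $|A|\ge1/\log k$, the critical clauses with fewer than $\ell$ false variables in $A$ have density at most $k^{-1/2}$.*

**(R3)** *Put $b_{av}=\mathbf 1\{j_a(A)\ge\ell\}\min(\tau^{10},\prod_{w\in a\setminus v}p_{aw})$. Then*
$$\sum_v\Big|\sum_{a\ni v}s_{av}b_{av}\Big|\le\tau^3,\qquad\sum_v\sum_{a\ni v}b_{av}\le3\lambda .$$

**(R4)** *In a family of clauses of density $m\le k^{-5/4}$, the occurrences of variables that occur more than once have density at most $2\delta_kkm$. If $|S|\le k^{-1/3}$, the clauses with $j_a(S)\ge k/20$ have density at most $40|S|/k$.*

**(R5)** *If $|S|\le k^{-10}$, then $\sum_an_a(S)\le k^{-6}2^k|S|$.*

**(R6)** *Let $J_{vw}=\sum_{a\ni v,w}s_{av}s_{aw}$ and $K_{vw}=\sum_{a\ni v,w}1$ for $v\neq w$, with zero diagonal, restricted to variables of degree at most $4D$. Then*
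$$\|J\phi\|_2\le k^{-10}2^k\|\phi\|_2,\qquad\|K\phi\|_2\le k^{-10}2^k\|\phi\|_2+2Dk\|\phi\|_1 .$$

*Proof.* We may draw all $kM$ literals independently. The usual ensemble is this one conditioned on an event whose probability is bounded below.

(R1) For fixed $x$, the numbers of critical clauses at the variables are multinomial, hence negatively associated. Each is at least two with probability $q(\lambda)+o(1)<1/2$. Take a union bound over $x$ and over the exceptional set of density $c_0$.

(R2) For fixed $x$ and $A$, the number of such clauses is binomial with mean at most $\lambda Ne^{-k/(9\log k)}$. It exceeds $N/\sqrt k$ with probability below $5^{-N}$.

(R3) Round $p$ to multiples of $8^{-k}$, which changes both sums by $o_k(1)\tau^3$. Fix $p$, $A$ and the signs of the inner sums, in $e^{O(k)N}$ ways. Each expression is now a sum of $M$ independent terms bounded by $k\tau^{10}$. The first is centered and the second has mean at most $2\lambda$. By Bernstein's inequality the failure probability is at most $\exp(-c\tau^{-4}N/k)$.

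(R4) Let $z=kn/N\le k^{-1/4}$. The probability that some $n$ clauses contain fewer than $(1-\delta_k)kn$ distinct variables is at most
$$\binom Mn2^{kn}z^{\delta_kkn}\le z^n .$$
The sum over $n$ is $o(1)$. Both claims follow, the second by passing to a subfamily if necessary.

(R5) Fix $S$, put $\sigma=|S|$, and let $2\le j\le k/10+1$. The number of clauses with $j_a(S)\ge j$ is binomial with mean at most $\lambda2^k\sigma N(k\sigma)^{j-1}$. It reaches $n=k^{-7}3^{-j}2^k\sigma N$ with probability at most $\sigma^{n/10}\le\sigma^{10\sigma N}$. Take a union bound over $S$, and sum over $j$ with weights $2^j$.

(R6) We use [19, Lemma 3.3]. It concerns a symmetric matrix with zero diagonal and absolute row sums at most $d$, whose bilinear form on disjoint indicator vectors is at most $\alpha'$ times the product of their norms. Such a matrix has norm $O(\alpha'(1+\log(d/\alpha')))$. We apply this to the restrictions of $J$ and $K-\mathbb EK$, with $d=6Dk$ and $\alpha'=k^{-12}2^k$.

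Take disjoint sets with $|S|\le|S'|$. If $|S|\le k^{-28}|S'|$, the row sums give the required bound. Otherwise put $\sigma=|S\cup S'|$. Each clause contributes at most $k^2$, and contributes at all with probability at most $k^2\sigma^2$. By Bennett's inequality, a deviation of $k^{-27}2^k\sigma N$ has probability at most
$$2\exp\big(-2^kk^{-O(1)}\sigma N\log(1+1/\sigma)\big).$$
This beats the $(2e/\sigma)^{\sigma N}$ choices of sets. ∎

A sequence of formulas is *typical* if it satisfies (R1)–(R6), has maximum degree at most $\log N$, and converges locally to $T$ together with all moments of the degree. There are events of probability $1-o(1)$ from which every sequence is typical. We may therefore fix a typical sequence and argue deterministically.

### Local limits and cavity messages

Let $\nu=g^2\mu$ be nearly stationary, with $g\ge0$. Resampling a set $B$ of variables changes $\nu$ by at most $2\mu(\mathrm{Var}_B\,g)^{1/2}$ in total variation. If $B$ is a ball of bounded size and degrees, then
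$$\mu(\mathrm{Var}_B\,g)\le C_B\sum_{v\in B}\mu\big((Q_vg)^2\big),$$
since $\beta$ is bounded. Hence:

$(*)$ *For each fixed radius, resampling the ball around a uniform variable changes $\nu$ by $o(1)$ on average.*

Let $\psi_v$ be a bounded local function that vanishes unless all degrees near $v$ are below a fixed bound. Put $U=\sum_vQ_v\psi_v$, normalized by $N$. A single flip changes $U$ by $O(1/N)$, so $(*)$ gives
$$\nu(U^2)=\sum_v\nu\big((Q_v\psi_v)\,U\big)=o(1).$$
Thus, outside sets of vanishing $\nu$-probability, every subsequential limit of the empirical law of $(F,x)$ satisfies the single-site Gibbs equations. In such a limit, $x$ is a Gibbs configuration given $T$. Fix one such limit.

The belief propagation (BP) equations are
$$\eta_{v\to a}=\frac1{1+e^{s_{av}h_{v\to a}}},\qquad P_{a\to v}=\prod_{w\in a\setminus v}\eta_{w\to a},$$
$$u_{a\to v}=-\log(1-\theta P_{a\to v}),\qquad h_{v\to a}=\sum_{b\ni v,\ b\ne a}s_{bv}u_{b\to v}.$$
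Here $\eta_{v\to a}$ is the probability that the literal is false. Note that $|\partial u_{a\to v}/\partial h_{w\to a}|\le1$.

By backward martingale convergence, the iterates started from the values of $x$ at large depth converge to an exact solution $h=h(T,x)$. Given $(T,h)$, the configuration has the Markov law $\mathbb P_h$ with these messages [20, Chapter 12]. In particular, given $x_v$, the clauses satisfied by $v$ are critical independently, with probabilities $P_{a\to v}$.

Properties (R1)–(R6) pass to the limit, for sets and bounded functions that are measurable in the rooted pair $(T,x)$. Indeed such objects can be approximated by local ones, which are defined on $F$. From now on densities refer to the limit, and double counting means mass transport.

### No Gibbs state is frozen

**Lemma 2.** *Outside a set of variables of density $4\tau$, all fields satisfy $|h_{v\to a}|\le2\tau$.*

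*Proof.* Let $p_v=\mathbb P_h(x_v=+1)$, whose log-odds is $h_v=\sum_{a\ni v}s_{av}u_{a\to v}$. We use twice that a sum $n$ of independent indicators satisfies
$$\mathbb E[n\mid n\ge1]\le1+\mathbb En. \tag{2}$$

*A positive fraction of variables fluctuate.* Let $\pi_v>0$ be the $\mathbb P_h$-probability of the value opposite to the actual $x_v$. Let $\chi_v=\prod_b\bar P_{b\to v}$, over the clauses satisfied by $v$ that are not critical.

Condition on $h$ and $x_v$, and let $y=\sum P_{a\to v}$ over the clauses satisfied by $v$. The probability that $v$ has at most one critical clause and $\chi_v<c_1$ is at most
$$c_1+\sqrt{c_1}\,y\,e^{(1-y)/2}\le3\sqrt{c_1}.$$
Choose $c_1=c_0^2/36$. By (R1), the set $S$ of variables with at most one critical clause and $\chi_v\ge c_1$ has density at least $c_0/2$.

If $v\in S$ has no critical clause, the odds of the opposite value are at least $\chi_v$, so $\pi_v\ge c_1/2$. Suppose instead that $v\in S$ has one critical clause $a$. Let $E$ be the event, under $\mathbb P_h$, that another literal of $a$ is true. Given $E$, the variable $v$ has the cavity law $h_{v\to a}$, so $\pi_v\ge(c_1/2)\mathbb P_h(E)$.

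The expected number of other true literals in $a$ is $y'=\sum_{w\in a\setminus v}\pi_w$, and $\bar\eta_{w\to a}\le\pi_w$. So (2) gives $\mathbb P_h(E)\ge y'/(1+y')$, and
$$\pi_v\ge\frac{c_1}4\min\Big(1,\sum_{w\in a\setminus v}\pi_w\Big). \tag{3}$$

Let $t>0$ be a median of $\pi$ on $S$, and suppose that $t<c_1/4$. Every variable in the lower half then has a critical clause. By (R2), some of these clauses contain $\ell$ false variables from the upper half. Now (3) gives $t\ge(c_1/4)\min(1,\ell t)$, which is impossible for large $k$.

Therefore $2\,\mathbb Ep_v\bar p_v=\mathbb E\pi_v\ge c_0c_1/16$. For $c=c_0c_1/64$, the set $A=\{v:c\le p_v\le1-c\}$ has density at least $c$.

*Most variables fluctuate.* Call $a$ *soft* if $j_a(A)\ge\ell$, and *hard* otherwise. A soft clause has at least $c\ell$ true literals in expectation. By (2), $\sum_{w\in a}\bar\eta_{w\to a}\ge c\ell-1$, and so all its $P_{a\to v}$ are at most $\tau^{11}$. It follows that
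$$p_{aw}=(1+O(\tau^{11}))\,\eta_{w\to a},\qquad u_{a\to v}=\theta\big(1+O(k\tau^{11})\big)\prod_{w\in a\setminus v}p_{aw}.$$
By (R3) and Markov's inequality, the total field from soft clauses is at most $\tau$ in absolute value, outside a set $B$ of density at most $\tau$.

If $v\notin A\cup B$, the hard clauses satisfied by the likelier value of $v$ have $\sum u_{a\to v}\ge1$. Hence $v$ has a hard critical clause with $\mathbb P_h$-probability at least $1/4$. By (R2), $|A^c|\le\tau+4k^{-1/2}$.

*Hard clauses are very rare.* By (R4), their density $m$ is at most $k^{-5/4}$. Call an occurrence of $w$ in a hard clause $a$ *bad* if $w\in B$ or $w$ lies in another hard clause. For the other occurrences, $|h_{w\to a}|\le\tau$.

Suppose a hard clause had $k/2$ occurrences that are not bad. All its outgoing messages would then be at most $\tau$. The variables in those occurrences would belong to $A$, and the clause would be soft.

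So more than half of the occurrences in every hard clause are bad, and (R4) gives $km/2\le\tau+2\delta_kkm$. Hence $km\le3\tau$. The lemma holds outside $B$ and the variables of hard clauses. ∎

### Contraction of the cavity equations

Let $h^t$ be the BP iterates on $T$ started from $h^0=0$, and put $s=k^{12}$.

**Lemma 3.** *We have $\mathbb Ee^{s|h^t|}\le4$ for all $t$. The bound persists if the variable receives one additional clause, in which one input is arbitrary and the others are independent copies of $h^{t-1}$.*

*Proof.* Let $\Pi$ be a product of $n\in\{k-2,k-1\}$ values $\eta$ whose fields are independent, symmetric and satisfy the bound. We claim that
$$\mathbb E\big[\Pi^2\,\bar\Pi^{-s-2}\big]\le C4^{-k},\qquad\mathbb E\,\bar\Pi^{-s}=1+o_k(1). \tag{4}$$

If at least half of the fields are at most $1$ in absolute value, then $\bar\Pi^{-s-2}=1+o_k(1)$. We also have $\mathbb E\Pi^2\le C4^{-k}$, because $\mathbb Eh^2\le8/s^2$. Otherwise take a set $I$ of $\lceil n/2\rceil$ larger fields and use $\bar\Pi\ge\prod_{i\in I}\bar\eta_i^{1/|I|}$. This case contributes at most
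$$2^k\,\mathbb E\big[e^{s|h|/2};|h|>1\big]^{|I|}\le2^k(4e^{-s/2})^{n/2}\le4^{-k}.$$
This proves (4).

Since $u\le\Pi/\bar\Pi$ and $e^u\le1/\bar\Pi$, the next iterate satisfies
$$\mathbb Ee^{sh}=\exp\big(D\,\mathbb E[e^{su}+e^{-su}-2]\big)\le\exp(CDs^24^{-k})=1+o_k(1).$$
By (4), the additional clause costs a further factor $1+o_k(1)$. Use $e^{s|h|}\le e^{sh}+e^{-sh}$ to close the induction. ∎

For a set $W$ of directed edges $e=(v\to a)$, define
$$\xi_e^t=\min(\kappa,|h_e-h^t_e|),\qquad\Xi^t(W)=\sum_{e\in W}(\xi^t_e)^2 .$$
We call $v$ the tail of $e$. Let $\mathrm{In}(W)$ be the set of edges whose fields enter the updates of the edges in $W$. By Lemmas 2 and 3, at each time $t$,
$$\text{the tails of edges with }\xi_e^t\ge\kappa/4\text{ have density at most }5\tau. \tag{5}$$

We group the updates in blocks of $k$. An edge at time $t$ depends on a tree of depth $k$. Its inputs are at level $0$ and time $t-k$, and the edge itself is at level $k$. Call the edge *regular* if, at levels $1,\dots,k$, all tails have degree at most $4D$ and all iterates are at most $\kappa$ in absolute value.

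**Lemma 4.** *If all edges of $W$ are regular at time $t$, then $\Xi^t(W)\le\frac1{10}\,\Xi^{t-k}(\mathrm{In}^kW)$.*

*Proof.* Put $W_i=\mathrm{In}^{k-i}W$ and $\Xi_i=\Xi^{t-k+i}(W_i)$. For $1\le i<k$ we make the following definitions, always comparing $h$ with the iterate at time $t-k+i$.

- A clause is *$i$-heavy* if it receives at least $k/10$ edges of $W_i$ with $\xi=\kappa$. Let $m_i$ be the density of these clauses.
- If $a$ is not $i$-heavy and $u_{a\to v}$ enters the update of an edge of $W_{i+1}$, let $r_{a\to v}$ be the difference between the two values of $u_{a\to v}$. Otherwise let $r_{a\to v}=0$.
- Put $\phi_v=\sum_{a\ni v}s_{av}r_{a\to v}$.

We track
$$X_i=\sum_v\min(\kappa,|\phi_v|)^2,\qquad R_i=\sum_{a,v}r_{a\to v}^2,\qquad Y_i=X_i+R_i+10^{-5}\kappa^2km_i .$$

If $(w\to a)\in W_{i+1}$ and $w$ lies in no $i$-heavy clause other than $a$, then the two fields on this edge differ by exactly $\phi_w-s_{aw}r_{a\to w}$. For a clause that is not heavy, almost $0.9k$ inputs are at most $2\kappa$ for both sets of messages. Hence
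$$|r_{a\to v}|\le C2^{-0.9k}\sum_{w\in a\setminus v}\xi_{w\to a}/\kappa .$$
These two facts give
$$\Xi_{i+1}\le CD\,Y_i,\qquad R_i\le2^{-1.5k}\,\Xi_i,\qquad Y_1\le CD\,\Xi_1. \tag{6}$$

We now show that $Y_{i+1}\le Y_i/100$. Primes refer to step $i+1$. Let $S$ consist of the tails of $W_{i+1}$ that lie in an $i$-heavy clause or have $|\phi_w|\ge\kappa/2$. Then $\kappa^2|S|\le CY_i$, and $|S|\le C\tau$ by (5) and (R4). Put $\hat\phi=\phi\,\mathbf 1_{S^c}$, so that $\|\hat\phi\|_2^2\le X_i$.

When all inputs of a clause are at most $2\kappa$,
$$\partial u_{a\to v}/\partial h_{w\to a}=-s_{aw}\theta2^{-k}\big(1+O(k\kappa)\big).$$
If instead $j\ge1$ inputs come from $S$, then $|r'|\le C2^{\min(j,k/10)-k}$. So whenever $u_{a\to v}$ enters the update of an edge of $W_{i+2}$,
$$\Big|r'_{a\to v}+\theta2^{-k}\sum_{w\in a\setminus v}s_{aw}\hat\phi_w\Big|\le C2^{-k}\Big[\sum_{w\in a\setminus v}\big(k\kappa|\hat\phi_w|+|r_{a\to w}|+\mathbf 1_S(w)\big)+n_a(S)\Big].$$
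This also holds for $(i+1)$-heavy clauses, since they have $r'=0$ and $j_a(S)\ge k/10$.

Multiply by $s_{av}$ and sum over $a\ni v$, for a tail $v$ of $W_{i+2}$. At most one clause at $v$ enters no update, and we add and subtract its linear term. Up to a constant factor, $X_{i+1}$ is bounded by the following contributions.

| Term | Bound | By |
|---|---|---|
| $2^{-k}J\hat\phi$ | $k^{-20}X_i$ | (R6) |
| the omitted clause | $4^{-k}k^2D\,X_i$ | degree bound |
| $2^{-k}k\kappa\,K\lvert\hat\phi\rvert$ | $k^4\kappa^2X_i$ | degree bound |
| the terms $r_{a\to w}$ | $4^{-k}k^2D\,R_i$ | degree bound |
| $2^{-k}K\mathbf 1_S$ | $k^{-20}\lvert S\rvert+k^2\lvert S\rvert^2$ | (R6) |
| the terms $n_a(S)$ | $\kappa k^{-5}\lvert S\rvert$ | (R5) and $\min(\kappa,y)^2\le\kappa y$ |

Every entry is $o_k(1)Y_i$. By (6), so is $R_{i+1}$.

It remains to bound $m_{i+1}$. An $(i+1)$-heavy clause has either $k/20$ variables with $|\phi_w|\ge\kappa/2$, or $k/20$ variables that lie in another, $i$-heavy, clause. By (R4), the first kind has density at most $160X_i/(k\kappa^2)$. The density $m''$ of the second kind satisfies $km''/20\le2\delta_kk(m_i+m'')$. Hence
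$$\kappa^2km_{i+1}\le160X_i+o_k(1)Y_i ,$$
and $Y_{i+1}\le Y_i/100$ follows.

Finally, the Lipschitz bound on $u$ gives $\Xi_1\le(4Dk)^2\,\Xi_0$. With (6) we obtain
$$\Xi_k\le CD^4k^2\,100^{-(k-2)}\,\Xi_0\le\Xi_0/10 .\qquad∎$$

*Proof of Theorem 3.* Give an irregular edge the *type* $j$, equal to the larger of $\lceil4D\rceil$ and the maximum degree at levels $1,\dots,k$. Such an edge has at most $(kj)^k$ inputs, and each input feeds at most $(kj)^k$ edges of type $j$. So for a set $W$ of edges of type $j$, the Lipschitz bound gives
$$\Xi^t(W)\le(kj)^{2k}\,\Xi^{t-k}(\mathrm{In}^kW).$$

Start from all edges at time $nk$, split them into the regular class and the types, and iterate $n$ times. For each sequence of $n$ classes we get the product of the corresponding factors, multiplied by at most $\kappa^2$ times the density of the final set of edges. That density is at most $2D\min(1,\mathcal N)\le2D\,\mathcal N^{1/k^3}$. Here $\mathcal N$ is the expected number of descending paths from an edge of $T$ whose blocks have the given classes.

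The expected total number of paths grows by a factor at most $(2Dk)^k$ per block. Seen from a given path, the side branches are independent copies of $T$. Condition on everything below a block on the path. The message arriving along the path then acts as the arbitrary input of Lemma 3.

Apply Lemma 3, the Poisson tail, and a union bound over the edges of the block, whose expected number is at most $2^{3k^2}$. They show that the block has type $j$ with conditional probability at most $e^{-k^8}j^{-k^6}$. Since $(2Dk)^{k/k^3}\le2$,
$$\Xi^{nk}(\text{all edges})\le2D\kappa^2\Big[2\Big(\frac1{10}+\sum_{j\ge4D}(kj)^{2k}e^{-k^5}j^{-k^3}\Big)\Big]^n\le2D\kappa^2\,2^{-n}.$$

Thus $h^t\to h$ in probability along multiples of $k$, and therefore along all times. At least one local limit exists, since $\mu$ itself is stationary. So $h^t$ converges to a function $h^*$ of $T$ alone, and every local limit is $\mu_T=\mathbb P_{h^*}$. ∎

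### Absence of barriers

*Proof of Theorem 1(b).* Here sums are not normalized. The function $\log\gamma$ is Lipschitz in $\beta$ and vanishes at $\beta=0$. Where it is differentiable, its derivative equals that of the Rayleigh quotient of a fixed eigenfunction $f$.

The Dirichlet form has conductances $\mu(x)\mu(y)/(\mu(x)+\mu(y))$ between neighboring assignments. Differentiating these and the variance gives
$$\frac{d}{d\beta}\log\gamma=\nu_1(V)-\nu_2(V),\qquad\nu_1\propto f^2\mu,\qquad\nu_2\propto\sum_v(Q_vf)^2\mu. \tag{7}$$

Both measures are nearly stationary. First, $\mathcal I(\nu_1)\le\gamma\le1$. For the second, write
$$\gamma\,\mathcal E(f)=\Big\|\sum_vQ_vf\Big\|^2=\sum_{v,w}\langle Q_vf,Q_wf\rangle .$$
If $v\ne w$ share no clause, then $Q_v$ and $Q_w$ commute, and the term equals $\|Q_wQ_vf\|^2$. For each $v$ there are at most $k\log N$ other choices of $w$, including $v$. Bounding those terms by Cauchy–Schwarz gives
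$$\sum_v\mathcal E(Q_vf)\le(1+2k\log N)\,\mathcal E(f).$$
As $\mathcal I$ is convex, $\mathcal I(\nu_2)\le1+2k\log N$.

By Theorem 3, $\nu_1(V)/N$ and $\nu_2(V)/N$ have the same limit along any convergent sequence of inverse temperatures. So (7) is $o(N)$, uniformly on $[0,\beta]$, and $\gamma=e^{-o(N)}$.

The mixing time bound follows because $\min_x\mu(x)\ge e^{-O(N)}$. The claim about (1) follows from
$$\gamma\,\mu(A)(1-\mu(A))\le\mathcal E(\mathbf 1_A)\le N\mu(\partial_\epsilon A).\qquad∎$$

### Reconstruction with side information

To prove part (a) we compute the entropy of every nearly stationary measure. Fix $\beta$. For $\rho\in[0,1/2]$, let $y$ be obtained by flipping each coordinate of $x$ independently with probability $\rho$.

On $T$, with $x\sim\mu_T$ and the tree known, consider two families of observations:

- $\mathcal O_n^-$ consists of the values of $y$ at depth less than $n$.
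- $\mathcal O_n^+$ consists of all of $y$, together with $x$ at depth at least $n$.

They form a chain, $\mathcal O_n^-\subset\mathcal O_{n+1}^-\subset\mathcal O_{n+1}^+\subset\mathcal O_n^+$. We write $\mathsf R\mathcal O_n^\pm=\mathcal O_{n+1}^\pm$. This is the observation made of the noisy root and of $\mathcal O_n^\pm$ on each child subtree. Let $H(\mathcal O)$ be the conditional entropy of the root, averaged over $T$.

**Lemma 5.** *For every $\rho$, $H(\mathcal O_n^-)-H(\mathcal O_n^+)\to0$ as $n\to\infty$.*

We first prove an estimate for one clause. Fix $\mathcal O=\mathcal O_n^\pm$ with $n\ge2$, and $\rho>0$. Let $\omega_1,\dots,\omega_{k-1}$ be independent copies of the posterior odds against the true value of the root. Put
$$\eta_i=\frac1{1+\omega_i},\qquad\Pi=\prod_i\eta_i,\qquad Y=\Pi^{-1}-1,\qquad\Sigma=\sum_i\omega_i .$$
For $\eta\in[0,1)$, define
$$G(\eta)=\sum_i\frac{\omega_i}{Y+\bar\eta}\cdot\frac{\bar\eta}{1-\eta\Pi/\eta_i}.$$
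Clearly $G\le\Sigma/Y\le1$.

**Lemma 6.** *We have $\mathbb EG(\eta)\le\frac12+o_k(1)$, uniformly in $\eta$, $\rho$, $\beta$ and $\mathcal O$.*

*Proof.* Write $\omega=L\,(\rho/\bar\rho)^{\pm1}$. The exponent is $+1$ when the observation at the root is correct. The factor $L$ is the odds given the other observations, and is independent of the noise at the root.

Bayes' rule gives $\mathbb EL=1$ and $\mathbb E[L;L>z]=\mathbb P(L<1/z)$. The quantity $\mathbb E\min(L,1)$ is twice the optimal error probability, so it can only decrease if all other variables are revealed. In that case $L\ge1$ whenever the root has no critical clause.

By Lemma 3, the prior marginal of the root tends to $1/2$ in probability as $k\to\infty$. So the root has no critical clause with probability $\exp(-D2^{-(k-1)})+o_k(1)=e^{-\lambda}+o_k(1)$.

Put $t=k\rho$. By the law of large numbers, with probability $1-o_k(1)$,
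$$\min_i\sum_{j\ne i}\min(\omega_j,1)\ge(e^{-\lambda}-o_k(1))\,t. \tag{8}$$
This holds for $n=1$ as well. Passing to a subsequence in $k$, we have three cases.

*Case $t\to0$.* With probability tending to one, all $k-1$ root observations are correct. By (8) and Jensen's inequality,
$$\mathbb EG\le\frac{t}{t+\bar\eta}\cdot\frac{\bar\eta}{\bar\eta+e^{-\lambda}t}+o_k(1)\le\frac1{(1+e^{-\lambda/2})^2}+o_k(1).$$
The main term is below $1/2$ for $\lambda\le1.76$.

*Case $t\to\infty$.* Consider independent events with probabilities $\bar\eta_i$. Then $\Sigma/Y$ is the probability that exactly one occurs, given that at least one does. By (8), $\sum\bar\eta_i\to\infty$, and this probability tends to zero.

*Case $t\to t_0\in(0,\infty)$.* We first show that $L$ is bounded away from zero in probability. We have $L\ge\prod_a\bar P_a$, where $a$ runs over the clauses satisfied by the root and $P_a$ is the product of the posterior cavity messages.

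Given that the root satisfies $a$, the subtrees below $a$ have their cavity laws. Weighting the law of $P_a$ by $2^{k-1}P_a$ turns it into the law of $\Pi$, at level $n-1$. Hence $\mathbb E\sum_aP_a\le2\lambda$. Further, by (8) there is $c=c(\lambda,t_0)>0$ such that
$$\mathbb E\sum_aP_a\mathbf 1\{P_a>1-c\}\le2\lambda\,\mathbb P(\Pi>1-c)\to0 .$$
These two bounds prove the claim. By Bayes' rule, $L$ is also asymptotically uniformly integrable.

Consequently, the $\omega_i$ with correct root observations have maximum tending to $0$ and sum tending to $t_0$. The others tend to infinity, and their number is asymptotically Poisson with mean $t_0$. If there are none, $G$ is asymptotically
$$\frac{t_0e^{t_0}\bar\eta}{(e^{t_0}-1+\bar\eta)^2}\le\frac{t_0e^{t_0}}{4(e^{t_0}-1)}.$$
Otherwise $G\le\Sigma/Y\le e^{-t_0}+o_k(1)$. Altogether,
$$\limsup\mathbb EG\le\frac{t_0}{4(e^{t_0}-1)}+e^{-t_0}(1-e^{-t_0})\le\frac12 .\qquad∎$$

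*Proof of Lemma 5.* Take $\mathcal O\subset\mathcal O'$ in the chain, both with $n\ge2$, and put
$$\Delta=H(\mathcal O)-H(\mathcal O'),\qquad\Delta'=H(\mathsf R\mathcal O)-H(\mathsf R\mathcal O').$$
We claim that there are $C_1,\delta>0$, depending on $\lambda,k,\beta$ but not on $\rho$, such that $\Delta'\le C_1\Delta$ always, and
$$\Delta'\le0.9\,\Delta\quad\text{if the four entropies lie within }\delta\text{ of each other}. \tag{9}$$

Let each child of the root use $\mathcal O'$ with probability $\sigma$ and $\mathcal O$ otherwise, and differentiate in $\sigma$. By the Russo and Mecke formulas, the entropy decreases at a rate equal to $2D(k-1)$ times the expected effect of upgrading one child of an added clause $a$.

We compute this effect under the product of the cavity laws of the $k$ variables of $a$. Let $\eta$ be the posterior probability that the upgraded child is false in $a$. Let $\eta_1$ be the same quantity for the root, and $\eta_2,\dots,\eta_{k-1}$ for the other children. Put $\Pi=\prod_i\eta_i$ and $P=\Pi/\eta_1$.

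The true law of the observations has density $(1-\theta\eta\Pi)/z^0$. The normalization satisfies $z^0\ge1-\Pi^0$, where $\Pi^0$ is the value of $\Pi$ without observations. The posterior entropy of the root, multiplied by $1-\theta\eta\Pi$, is
$$\Phi(\eta)=(A+B)\log(A+B)-A\log A-B\log B,\qquad A=\bar\eta_1,\quad B=\eta_1(1-\theta P\eta).$$
This function is concave, and
$$-\eta\bar\eta\,\Phi''(\eta)=\Gamma(\eta):=\frac{\theta^2\,\eta_1\bar\eta_1\,\eta\bar\eta\,P^2}{(1-\theta\eta P)(1-\theta\eta\Pi)}.$$

The upgrade is a martingale step for $\eta$. So its effect is nonnegative given the trees, and we may replace $z^0$ by $1-\Pi^0$. Now average over the sign of the upgraded child, and compare with the binary entropy, whose second derivative is $-1/(\eta\bar\eta)$. The rate of decrease is at most $\Delta$ times
$$\Gamma_*=D(k-1)\,\sup_\eta\ \mathbb E\,\frac{\Gamma(\eta)+\Gamma(\bar\eta)}{1-\Pi^0}.$$
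At fixed $k$ and $\beta$ the integrand is bounded and Lipschitz in the $\eta_i$. Boundedness gives $\Delta'\le C_1\Delta$.

Under the hypothesis of (9), Pinsker's inequality lets us replace every $\eta_i$, including that of the root, by the posterior given $\mathcal O$. The cost is $O_{k,\beta}(\sqrt\delta)$, and the $\eta_i$ become independent and identically distributed. Setting $\theta=1$ only increases $\Gamma$. Symmetrizing over the position of the root then replaces $(k-1)\Gamma(\eta)$ by $\eta\,\Pi\,G(\eta)$.

Weighting by $2^{k-1}\Pi$ gives precisely the law of Lemma 6. Under this weighting,
$$\mathbb E\big[(1-\Pi^0)^{-1}-1\big]\le C2^{-k},$$
by (4) applied to $h^*$. Since $G\le1$ and $D2^{-(k-1)}=\lambda$, we obtain
$$\Gamma_*\le\lambda/2+o_k(1)+O_{k,\beta}(\sqrt\delta)\le0.9 .$$
This proves (9).

Each sequence $H(\mathcal O_n^\pm)$ is monotone and bounded by $\log2$. So within a number of steps independent of $\rho$, one of its increments falls below $\delta/(1+C_1)$. From then on the increments decay geometrically, by (9). Both sequences therefore converge uniformly in $\rho$, and the difference $g(\rho)$ of their limits is continuous.

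Applying (9) to $\mathcal O_n^-\subset\mathcal O_n^+$ shows that $g(\rho)<\delta$ implies $g(\rho)=0$. Since $g(0)=0$, it vanishes on all of $[0,1/2]$. ∎

*Proof of Theorem 1(a).* Let $\nu$ be nearly stationary, draw $x\sim\nu$, and put $p_v=\nu(x_v=1\mid y_{-v})$. Let $\mathsf h$ be the binary entropy. The entropy of $y$ equals $H(\nu)$ at $\rho=0$ and $N\log2$ at $\rho=1/2$. Differentiating in the noise of one coordinate at a time gives
$$\log2-\frac{H(\nu)}N=\int_0^{1/2}\frac1N\sum_v\mathbb E\big[(1-2p_v)\,\mathsf h'\big(\rho+(1-2\rho)p_v\big)\big]\,d\rho. \tag{10}$$
The integrand is bounded by $\log(1/\rho)$.

Fix $\rho>0$, and let $B$ be the set of variables at distance less than $n$ from $v$. By $(*)$, the probability $\nu(x_v=1\mid y_{-v},x_{B^c})$ is, on average, within $o(1)$ of the same probability computed from $\mu$. By Theorem 3, the law of the neighborhood converges to that of the tree.

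Lemma 5 then shows that for large $n$ this probability is close in $L^1$ to the tree posterior that ignores the boundary. (Removing the observation at the root is a continuous operation on posteriors.) That posterior can be approximated by a local function of $F$ and $y_{-v}$.

Taking the conditional expectation given $y_{-v}$, we see that $p_v$ is close to the same function. So the law of $p_v$, for a uniform $v$, has a limit that does not depend on the sequence $\nu$.

By (10), $H(\nu)=H(\mu)+o(N)$. By Theorem 3, $\nu(V)=\mu(V)+o(N)$. Therefore
$$\mathrm{KL}(\nu\|\mu)=H(\mu)-H(\nu)+\beta\big(\nu(V)-\mu(V)\big)=o(N).$$
This holds for every nearly stationary sequence and every typical sequence of formulas. So for each $\epsilon$ there is $\delta>0$ such that, whp, $\mathcal I(\nu)\le\delta N$ implies $\mathrm{KL}(\nu\|\mu)\le\epsilon N$.

Every measure satisfies $\mathrm{KL}(\nu\|\mu)\le(\log2+\beta\alpha)N$, and the inequality in (a) follows. The bound on the dynamics follows from $\frac d{dt}\mathrm{KL}(\nu_t^x\|\mu)\le-4\,\mathcal I(\nu_t^x)$. ∎

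### Traps above the threshold

*Proof of Theorem 2.* Here sizes are ordinary cardinalities and literals are independent. Put $q=q(\lambda)>1/2$ and $d=\lfloor N/k^3\rfloor$.

For an assignment $x$ and a family $\mathcal C$ of at most $2N$ clauses critical under $x$, define the score
$$\min_{|U|=d}\#\{a\in\mathcal C:\text{ the true literal of }a\text{ is its only literal on }U\}-V(x).$$
Let $\mathsf s$ be the maximum score. At a maximizer $x$, every assignment $x'$ at distance $d$ has $V(x')\ge V(x)+\mathsf s$. We show that $\mathsf s\ge d/20$ whp.

Call $x$ *good* if $V(x)=0$, every variable has at least two critical clauses, and some family gives $x$ a score of at least $d/10$. Let $X$ be the number of good assignments.

*First moment.* With a Poisson number of clauses, the first two conditions have probability $q^Ne^{-\lambda N/k+O(1)}$. They involve only the clauses with at most one true literal, of which there are typically $O(N)$. Comparing the binomial and Poisson laws of this number shows that fixing $M$ costs a factor $e^{-O(k2^{-k})N}$.

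Given these conditions, choose two critical clauses for each variable. Their false literals lie on independent uniform variables. So the third condition fails with probability at most
$$\binom Nd4^d(k^{-2})^{1.9d}=o(1).$$
Hence $\mathbb EX\ge(2q)^Ne^{-\lambda N/k-O(k2^{-k})N}$.

*Second moment.* Fix $\delta=\delta(\lambda)>0$ with $\mathsf h(\delta)<\frac12\log(2q)$. Pairs within distance $\delta N$ contribute at most $e^{\mathsf h(\delta)N}\mathbb EX\le(\mathbb EX)^2$.

For any other pair, pass to a Poisson number of clauses, at a polynomial cost. Let $n$ be the number of clauses with at most one true literal under both assignments. It is Poisson with mean at most $wN$, where $w=k^{O(1)}(1-\delta)^k$.

The remaining critical or violated clauses form independent Poisson families for the two assignments. All but $2n$ of the $2N$ requirements on critical clauses must be met by these families. So both assignments are good with probability at most
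$$N^{O(1)}e^{-2\lambda N/k+2wN}\,\mathbb E\,q^{2N-2n}\le N^{O(1)}q^{2N}e^{-2\lambda N/k+5wN}.$$
Therefore $\mathbb P(\mathsf s\ge d/10)\ge\mathbb P(X>0)\ge e^{-\tau N}$.

*Concentration.* Resampling a clause lowers $\mathsf s$ only if that clause belongs to the optimal family, or if the new clause is violated by the optimal assignment. The sum over clauses of the mean squared decrease is thus at most $4N+2M2^{-k}\le5N$, for every formula.

Under this condition, the Efron–Stein inequality and its exponential version [21] give
$$\mathrm{Var}(\mathsf s)\le5N,\qquad\mathbb P(\mathsf s\ge\mathbb E\mathsf s+z)\le e^{-z^2/(20N)}.$$
So $\mathbb E\mathsf s\ge d/10-\sqrt{20\tau}\,N$, and $\mathsf s\ge d/20$ whp. This remains true after conditioning on clauses having distinct variables.

*The trap.* Let $x$ be a maximizer, and let $A$ consist of the assignments at distance less than $d$ from it. For $\beta\ge100\log k$, the sphere of radius $d$ has mass at most
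$$\binom Nde^{-\beta d/20}\mu(x)\le e^{-d}\mu(x).$$
By stationarity, the chain started at $x$ is on this sphere after any given number of updates with probability at most $e^{-d}$. So it stays in $A$ up to time $e^{d/2}$ with probability $1-o(1)$.

Jensen's inequality gives $Z\ge2^Ne^{-\beta\lambda N/k}$, and hence $\mu(A)\le e^{-N/2}$ when $\beta\le\sqrt k$. Finally, whp every set of $\epsilon N$ variables meets only $o_\epsilon(1)N$ clauses. The bound on the sphere therefore extends to $\partial_\epsilon A$ for small $\epsilon$, which proves (1). ∎

## References

1. Krzakala F, Montanari A, Ricci-Tersenghi F, Semerjian G and Zdeborová L (2007) *Proc. Natl. Acad. Sci. USA* **104**, 10318–10323.
2. Achlioptas D and Coja-Oghlan A (2008) Algorithmic barriers from phase transitions, *Proc. FOCS*.
3. Wang C, Yin Y, Yu Y and Zhang Y (2026) Single-variable connectivity in random $k$-SAT, arXiv:2611.05981.
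4. Chen Z, Lonkar A, Wang C, Yang K and Yin Y (2025) Counting random $k$-SAT near the satisfiability threshold, *Proc. STOC*.
5. Wang C, Yin Y, Yu Y and Zhang Y (2026) Single-site Glauber dynamics samples solutions of random $k$-SAT up to reconstruction, arXiv:2612.37672.
6. Galanis A, Štefankovič D and Zhang X (2026) Sampling solutions of random $k$-SAT up to the reconstruction threshold, arXiv:2612.35227.
7. Montanari A and Shah D (2007) Counting good truth assignments of random $k$-SAT formulae, *Proc. SODA*.
8. Li Z and Yang K (2026) arXiv:2610.25391.
9. Schiller L (2026) arXiv:2611.12444.
10. Achlioptas D and Ricci-Tersenghi F (2006) On the solution-space geometry of random constraint satisfaction problems, *Proc. STOC*.
11. Braunstein A, Dall'Asta L, Semerjian G and Zdeborová L (2016) The large deviations of the whitening process in random constraint satisfaction problems, arXiv:1602.01700.
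12. Holley R (1971) *Commun. Math. Phys.* **23**, 87–99.
13. Liu K, Mohanty S, Raghavendra P, Rajaraman A and Wu DX (2024) Locally stationary distributions, *Proc. FOCS*.
14. Boudou A-S, Caputo P, Dai Pra P and Posta G (2006) *J. Funct. Anal.* **232**, 222–258.
15. Méasson C, Montanari A, Richardson T and Urbanke R (2009) *IEEE Trans. Inform. Theory* **55**, 4793–4821.
16. Austin T and Podder M (2018) *J. Stat. Phys.* **170**, 932–951.
17. Abbe E, Cornacchia E, Gu Y and Polyanskiy Y (2021) Stochastic block model entropy and broadcasting on trees with survey, *Proc. COLT*.
18. Frieze A (1990) *Discrete Math.* **81**, 171–175.
19. Bilu Y and Linial N (2006) *Combinatorica* **26**, 495–519.
20. Georgii HO (1988) *Gibbs Measures and Phase Transitions* (De Gruyter, Berlin).
21. Boucheron S, Lugosi G and Massart P (2003) *Ann. Probab.* **31**, 1583–1614.
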